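# Pricing What LLM Agents Actually Read

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of language-model agents can pool its information when no source takes too much of its attention. Liu, Xiong, Zhang and Tang enforce this with exposure prices computed by Sinkhorn scaling. Their agents, however, read only the top-ranked sources that cover a fraction $p$ of the priced attention. We ask whether prices can balance what is read after this coverage gate. Prices that ignore the gate guarantee an effective sample size linear in the population exactly when the weight on peers satisfies $\lambda<\sqrt p$, and we determine the worst-case order in every regime. Prices that balance the gated attention exist whenever the network has a perfect matching, provided readers may randomize at near-ties. Finding them is PPAD-complete for every fixed rational $p\in(0,1)$, even at constant accuracy and on undirected networks. Finally, an ascending auction lowers the guaranteed overload from the Sinkhorn value $1/p$ to $1+\ln(1/p)+\varepsilon$.

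## 1 Introduction

When LLM agents deliberate, a harness decides which messages enter each prompt. That decision fixes whose evidence reaches the group's answer. If it favors a few sources, adding agents does little for accuracy.

Liu et al. [1] propose a remedy. Each source carries a price that discounts its attention score and rises with the attention it receives. The update is Sinkhorn scaling, its limit is doubly stochastic, and under that limit every private signal has the same weight in the population average.

Yet the balanced matrix is not the one the agents see. The harness of [1] lists peers in decreasing order of weight and stops once 90% of the row is covered. The analysis in [1] charges this cutoff to a residual term, which need not shrink as the population grows. This leaves a basic question: **can prices balance the attention that survives the cutoff?**

We answer it for the linear opinion model of [1], with the gate built into the influence operator. We make three contributions.

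▷ **The cost of ignoring the gate.** Gating a perfectly equalized operator can make the effective sample size polynomially smaller than the population. We find the exact threshold and exponent (Theorem 1).

▷ **Clearing prices exist but are intractable.** A perfect matching is necessary and sufficient for the gated market to clear (Theorem 2). Approximate clearing is PPAD-complete at every fixed rational coverage, however close to one (Theorem 3). This is our main result.

▷ **A better efficient guarantee.** An auction that observes only gated loads keeps every load below $1+\ln(1/p)+\varepsilon$ (Theorem 4).

## 2 Related Work

**Social learning and truncation.** Our accuracy criterion follows Golub and Jackson [2] and [1]. The gate is the nucleus rule of Holtzman et al. [3]. Marwitz et al. [4] apply this rule to Markov transitions and bound the total variation error by $1-p$ divided by a minimal mixing rate. Azar et al. [5] show that small local biases can amplify stationary probabilities polynomially. Theorem 1 quantifies such amplification for the gate, with no mixing assumption. Song and Shah [6] prove NP-completeness for optimizing a single nucleus over uncertain scores. Our problem couples many nuclei through prices and is guaranteed a solution.

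**Balancing by prices.** Without a gate, balancing is matrix scaling [7], which can be approximated in polynomial time [8]. For top-$k$ expert routing, balancing biases are dual solutions of an assignment linear program [9, 10]. Theorem 3 separates the coverage rule from both of these tractable cases.

**Market complexity.** Ascending auctions for substitutes go back to Kelso and Crawford [11]. Failure of monotonicity is a known source of PPAD-hardness [12], but that theory also uses traders with linear utilities, whereas every reader here follows the same gate with unit budget. We reduce from Pure-Circuit [13]. We borrow threshold units from [14] and reference goods from market reductions (see [15]). The new steps are to transmit signals through sources that are *not read*, and to use the gate itself to pin the reference prices.

## 3 Problem Formulation

### 3.1 Opinion Dynamics and Collective Estimation

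There are $n$ agents with independent, unbiased, unit-variance signals $b^0$. For $\lambda\in(0,1)$ and row-stochastic matrices $G(t)$ independent of the signals, beliefs follow the Friedkin–Johnsen recursion
$$b(t+1)=(1-\lambda)b^0+\lambda G(t)b(t),\qquad b(0)=b^0.$$
The average belief at time $T$ is $q_T^\top b^0$, where
$$q_T=(1-\lambda)\sum_{k<T}\lambda^k\mu_k+\lambda^T\mu_T,\qquad \mu_k^\top=\tfrac1n\mathbf 1^\top G(T-1)\cdots G(T-k).\tag{1}$$
Its variance is $1/N_{\rm eff}$, where $N_{\rm eff}=1/\mathbb E\|q_T\|_2^2$ is the *effective sample size*. For a constant matrix $G$, write $q_\infty=\lim_T q_T$.

### 3.2 The Gated Attention Market

**Kernel and prices.** In [1], exposure $\bar W$, social power $\pi$ and attention width $\beta$ define the kernel $K_{ij}=(\bar W_{ij}\pi_j)^{1/\beta}$. At prices $y>0$, reader $i$ gives source $j$ the score $K_{ij}/y_j$.

Row scalings of $K$ have no effect, and column scalings are absorbed by prices. Taking raw exposures $K_{ij}^\beta$ therefore realizes any nonnegative kernel without zero rows, at any width. Symmetric kernels come from undirected networks.

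We say $K$ has a *perfect matching* if some permutation selects only positive entries. Let $\rho$ be the ratio of the largest to the smallest positive entry. For a vector $s$ and a set $B$, write $s(B)=\sum_{j\in B}s_j$.

**The gate.** Fix $p\in(0,1)$. Sort a nonzero score vector $s\ge0$ in decreasing order, breaking ties arbitrarily. Its *nucleus* is the shortest prefix of mass at least $p\|s\|_1$. Its *gated row* is $s$ restricted to the nucleus and normalized to sum to one. We model a reader as averaging with its gated row. Three facts follow from the definition:

- **(G1)** A nucleus containing $j$ contains every source with a larger score.
- **(G2)** Its mass lies between $p\|s\|_1$ and $p\|s\|_1$ plus its smallest score.
- **(G3)** If $s$ has $R$ positive entries, the nucleus has at most $\lceil pR\rceil$ elements.

**Allocations.** The gate is discontinuous, so we let readers randomize near its jumps. For $\varepsilon\in(0,1]$, an *$\varepsilon$-allocation at prices $y$* gives each reader $i$ a lottery over gated rows of vectors $s$ satisfying
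$$K_{ij}/y_j\le s_j\le(1+\varepsilon)K_{ij}/y_j\quad\text{for all }j.$$
The *load* $a_j$ is the expected total share that source $j$ receives, so $\sum_ja_j=n$. The allocation *clears* if every $a_j=1$. As in [1], its *column defect* is $\frac1n\sum_j|a_j-1|$. To *run* an allocation, we draw the rows of $G(t)$ independently across readers and rounds.

## 4 Proposed Methodology

### 4.1 Pricing the Gated Load

Without the gate, making one source cheaper can only lower the shares of the others. With the gate this fails. At $p=0.9$, the scores $(89,6,3)$ have nucleus $\{1\}$, while $(89,6,5)$ have nucleus $\{1,2\}$. The third source is never read, yet making it cheaper brings the second into the prompt.

This effect is the source of the hardness. The following protocol leaves enough slack to absorb it.

> **Algorithm 1 (Gated auction).** Set $\kappa=1+\ln(1/p)$, $h=\varepsilon^2/(8n\kappa)$ and $y=\mathbf 1$.
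>
> 1. **Reader rule.** Reader $i$ gates the scores $e^{\varepsilon U_{ij}/2}K_{ij}/y_j$, where the $U_{ij}$ are independent and uniform on $[0,1]$.
> 2. By repeating step 1, each source estimates its load to within $\varepsilon/4$.
> 3. **Source rule.** If some estimate exceeds $\kappa+3\varepsilon/4$, one such source multiplies its price by $e^h$, and the process repeats. Otherwise return $y$.

Since $e^{\varepsilon/2}\le1+\varepsilon$, the reader rule is an $\varepsilon$-allocation.

### 4.2 Theoretical Guarantees

We begin with the existing design, which equalizes first and gates afterwards. Proofs are in the appendices.

**Theorem 1 (The gate restores herding).** *Fix $p,\lambda\in(0,1)$. Let $N^\star(n)$ be the infimum of $1/\|q_\infty\|_2^2$ over matrices $G$ obtained by gating the rows of an $n\times n$ doubly stochastic matrix. Then*
$$N^\star(n)=\begin{cases}\Theta(n),&\lambda<\sqrt p,\\ \Theta(n/\log n),&\lambda=\sqrt p,\\ \Theta\big(n^{2\ln\lambda/\ln p}\big),&\lambda>\sqrt p.\end{cases}$$

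At $p=0.9$ the threshold is about $0.949$, and $\lambda=0.99$ gives an exponent of about $0.19$. At $\lambda=1$, the setting of the discussion benchmarks in [1], our construction has bounded effective sample size at a horizon $T=O(\log n)$.

Prices that account for the gate remove this loss.

**Theorem 2 (Clearing prices exist).** *For any $\varepsilon\in(0,1]$, prices with a clearing $\varepsilon$-allocation exist if and only if $K$ has a perfect matching. Running such an allocation gives $N_{\rm eff}\ge(1-\lambda^2)n$ at every horizon.*

The difficulty lies in finding them.

**Theorem 3 (Clearing is PPAD-complete).** *For every rational $p\in(0,1)$ there is a constant $\varepsilon>0$ such that the following hold for rational kernels with a perfect matching, even if they are required to be symmetric.*

1. *Finding prices and an $\varepsilon$-allocation with $|a_j-1|\le\varepsilon$ for all $j$ is PPAD-complete.*
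2. *For every fixed $\gamma>0$, the problem stays PPAD-hard if we require only column defect at most $n^{-\gamma}$.*
3. *Assuming the PCP-for-PPAD conjecture, there is $c=c(p)>0$ such that it stays PPAD-hard if we require only column defect at most $2c$. In particular, it is then PPAD-hard to keep every load at most $1+c$.*

*The hardness statements hold even if only the prices must be returned.*

Parts 1 and 2 are unconditional. A proof of the conjecture used in part 3 is announced in [16], and we treat it as a hypothesis. Unless PPAD is tractable, no price update clears the gated market in polynomial time, whether or not it is decentralized.

A bounded overload is achievable efficiently.

**Theorem 4 (Logarithmic overload).** *Suppose $K$ has a perfect matching. With probability at least $1-\eta$, Algorithm 1 stops after a number of gate evaluations polynomial in $n$, $1/\varepsilon$, $\log\rho$, $\log(1/p)$ and $\log(1/\eta)$, with every load at most $\kappa+\varepsilon$. Running its allocation then gives*
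$$N_{\rm eff}\ge\big(1-\lambda^2(1+\ln(1/p)+\varepsilon)\big)n.$$

Gating a doubly stochastic matrix guarantees loads of at most $1/p$, and Appendix B shows that this is tight. The auction improves the guarantee for every $p$. It extends the range of $\lambda$ with linear $N_{\rm eff}$ slightly at $p=0.9$, from $0.949$ to $0.951$, and substantially at $p=0.1$, from $0.316$ to $0.550$.

## 5 Conclusion

Prices can balance what agents read, but any fixed cutoff turns a tractable scaling problem into a PPAD-complete one. Ignoring the cutoff is safe in the worst case exactly when $\lambda<\sqrt p$.

A designer who may change the gate has a simple alternative. Equalize first, keep the nucleus weights unnormalized, and give the withheld mass to one withheld source drawn in proportion to its weight. The expected matrix stays doubly stochastic, so Lemma A.1 gives $N_{\rm eff}\ge(1-\lambda^2)n$ for one extra message per reader.

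These are worst-case results for the linear model, and we report no LLM experiments. The constants in Theorem 3 are small. We leave open the best efficiently achievable overload between $1+c(p)$ and $1+\ln(1/p)$.

---

# Supplementary Materials

## A Two Preliminary Lemmas

The first lemma uses the two-walk argument familiar from the voter model [17].

**Lemma A.1 (Loads control accuracy).** *Suppose all rows of all the $G(t)$ are independent, and each $\mathbb EG(t)$ has column sums at most $L$. Then $N_{\rm eff}\ge(1-\lambda^2L)n$ at every horizon $T$.*

*Proof.* We may assume $\lambda^2L<1$. Let $\tau,\tau'$ be independent times in $\{0,\dots,T\}$ with $\Pr(\tau\ge k)=\Pr(\tau'\ge k)=\lambda^k$. Given the matrices, run independent walks $X,X'$ from uniform starting points, using $G(T-k)$ at step $k$. By (1),
$$\mathbb E\|q_T\|_2^2=\Pr(X_\tau=X'_{\tau'}).$$

Until the walks occupy the same agent at the same step, they use distinct, independent rows. Let $\ell=\min(\tau,\tau')$, and couple them with independent walks $Y,Y'$ driven by the mean matrices. Then $X_\tau=X'_{\tau'}$ requires either $Y_k=Y'_k$ for some $k<\ell$, or $Y_\tau=Y'_{\tau'}$.

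We have $\Pr(Y_k=j)\le L^k/n$ for all $j$. Given $\tau,\tau'$, these events therefore have total probability at most $\sum_{k\le\ell}L^k/n$. Averaging gives $\mathbb E\|q_T\|_2^2\le\frac1n\sum_{k\ge0}(\lambda^2L)^k$. ∎

**Lemma A.2 (Price gaps).** *Let $K$ have a perfect matching. Partition the sources into $U$ and $V$, and suppose every price in $V$ is at least $\Lambda$ times every price in $U$. At least $|U|$ readers have a positive kernel entry in $U$. For each such reader $i$, every score vector $s$ used in an $\varepsilon$-allocation satisfies*
$$s(V)\le(2n\rho/\Lambda)\,s_j\quad\text{whenever }j\in U\text{ and }K_{ij}>0.$$

*Proof.* The matching gives the count. For $k\in V$ we have $s_k/s_j\le(1+\varepsilon)\rho/\Lambda\le2\rho/\Lambda$. Sum over $k$. ∎

## B Proof of Theorem 1 (Herding)

Let $m=\lfloor\log_{1/p}n\rfloor$. We show that the worst-case value of $\|q_\infty\|_2^2$ has order
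$$\frac1n\sum_{k=0}^m(\lambda^2/p)^k.\tag{2}$$
Evaluating this geometric sum gives the three cases.

*Step 1 (upper bound).* If $G$ is obtained by gating a doubly stochastic $C$, then $G\le C/p$ entrywise. Every entry of the probability vector $\mu_k$ is therefore at most $\min\{1,p^{-k}/n\}$. The same bound holds for $\langle\mu_k,\mu_l\rangle$ when $l\ge k$. Grouping pairs by their smaller index gives
$$\|q_\infty\|_2^2\le(1-\lambda^2)\sum_{k\ge0}\lambda^{2k}\min\{1,p^{-k}/n\}.$$
The terms with $k>m$ contribute $O(\lambda^{2m})$, which has the order of the last term of (2).

*Step 2 (construction).* Set $n_0=\lfloor(1-p)n/2\rfloor$ and $n_{k+1}=\lceil pn_k\rceil$. These sizes are nonincreasing, and
$$n_k\le p^kn_0+\frac1{1-p}=O(p^kn)\qquad(k\le m).$$
For large $n$ there is room for disjoint layers $L_0,\dots,L_m$ of these sizes. Define $C$ as follows.

- For $k<m$, a reader in $L_k$ puts $1/n_k$ on each source in $L_{k+1}$ and spreads the remainder uniformly over $L_0$.
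- A reader in $L_m$ spreads its row uniformly over $L_0$.
- Every other agent reads only itself.

Columns outside $L_0$ sum to one. A column in $L_0$ sums to $\big(\sum_{k<m}(n_k-n_{k+1})+n_m\big)/n_0=1$. Thus $C$ is doubly stochastic.

*Step 3 (lower bound).* For a reader in $L_k$ with $k<m$, the entries on $L_0$ are smaller than $1/n_k$. Its nucleus is therefore exactly $L_{k+1}$. Hence $\mu_k(L_k)\ge n_0/n$, and Cauchy–Schwarz gives
$$\|q_\infty\|_2^2\ge\sum_{k=0}^m\frac{\big((1-\lambda)\lambda^kn_0/n\big)^2}{n_k}.$$
This is at least a constant multiple of (2). ∎

In this construction, sources in $L_1$ have load $n_0/n_1\to1/p$. If $\lambda=1$, then $q_m=\mu_m$ puts constant mass on $L_m$, which has bounded size.

## C Proof of Theorem 2 (Existence)

A clearing allocation has a doubly stochastic mean supported on $K$. By Birkhoff's theorem, a perfect matching is necessary. The accuracy bound is Lemma A.1. We now prove sufficiency, together with the PPAD membership in Theorem 3.

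*Step 1 (a continuous load map).* Let $\Lambda=\lceil2n\rho/(1-p)\rceil$, $M=4\Lambda^{n+1}$ and $h=1/\lceil3/\varepsilon\rceil$. At each point of the grid of mesh $h$ in $[1,M]^n$, gate the exact scores, breaking ties by index. Interpolate linearly over the standard (Kuhn) triangulation to obtain a continuous load map $a(y)$.

If $y'$ is a vertex of a simplex containing $y$, then
$$K_{ij}/y_j\le(1+h)K_{ij}/y'_j\le(1+h)^2K_{ij}/y_j\le(1+\varepsilon)K_{ij}/y_j.$$
The gate is invariant under scaling. So $a(y)$ is the load vector of an $\varepsilon$-allocation at $y$, with at most $n+1$ outcomes per reader.

*Step 2 (fixed points clear).* Let $F(y)$ be the projection of $y+a(y)-\mathbf 1$ onto $[1,M]^n$. Suppose $\|F(y)-y\|_\infty\le\eta\le1$.

One of the $n+1$ intervals $(2\Lambda^r,2\Lambda^{r+1})$, $0\le r\le n$, contains no price. Let $U$ and $V$ be the sources priced below and above it. Either set may be empty. Prices in $U$ are less than $M-1$, so $a_j\le1+\eta$ on $U$. Prices in $V$ exceed $2$, so $a_j\ge1-\eta$ on $V$.

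Consider a reader with a positive entry in $U$. Since $2n\rho/\Lambda\le1-p$, Lemma A.2 shows that its positive scores in $U$ rank first and cover at least a fraction $p$ of its total. Its nucleus therefore lies in $U$. At least $|U|$ readers are of this kind, so $a(U)\ge|U|$ and $a(V)\le|V|$. Together with the coordinate bounds, this gives $|a_j-1|\le n\eta$ for every $j$.

*Step 3 (existence and membership).* Brouwer's theorem provides a point with $\eta=0$, which proves existence.

For rational data, $F$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such a self-map of a box, finding $y$ with $\|F(y)-y\|_\infty\le\eta$ is in PPAD [18]. Take $\eta=\varepsilon/n$. ∎

## D Proof of Theorem 3 (Hardness)

### D.1 The source problem

A Pure-Circuit instance has nodes taking values in $\{0,1,\bot\}$. Each gate involves three distinct nodes, and each node is the output of exactly one gate. There are two gate types.

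- **NAND** has two inputs and one output. The output must be $0$ if both inputs are $1$, and $1$ if either input is $0$.
- **PURIFY** has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Satisfying all gates is PPAD-complete, even when each node is an input of exactly one gate ([13]; see [15, Theorem 2.1]). The PCP-for-PPAD conjecture of Babichenko, Papadimitriou and Rubinstein is equivalent to the PPAD-hardness of satisfying all but some fixed positive fraction of the gates of such instances [15, Theorem 2.2].

We rewrite the circuit using *units*. Each unit $w$ has an input set $I(w)$ and a threshold $t_w$. It is meant to output $0$ when its inputs sum to more than $t_w$, and $1$ when they sum to less. Every node is a unit.

- For NAND with inputs $u,u'$ and output $w$, set $I(w)=\{u,u'\}$ and $t_w=3/2$.
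- For PURIFY with input $u$ and outputs $w,w'$, add an auxiliary unit $w''$ with $I(w'')=\{u\}$ and $t_{w''}=1/2$. Set $I(w)=I(w')=\{w''\}$, $t_w=1/3$ and $t_{w'}=2/3$.

No unit is its own input, and each is an input of at most two units.

### D.2 The market

Choose a rational $\Delta>0$ sufficiently small in terms of $p$. Then choose $\varepsilon$ sufficiently small in terms of $p$ and $\Delta$, with $1/\varepsilon$ an integer. **All implied constants below depend only on $p$.** Define
$$P=\frac2p-1,\qquad f(x)=\frac{2x}{p(x+P)},\qquad g(x)=\frac{\sigma x}{p+\sigma x},$$
where the rational number $\sigma=\Theta(\Delta)$ is determined by the second identity in
$$f(1)=1,\qquad f(1-\Delta)+g(1-\Delta)=1.\tag{3}$$
For each unit put $c_w=(1-\Delta)(1+20|I(w)|)+20\Delta t_w\le41$.

Each unit receives 40 sources, called its *variables*. Let $m$ be the total number of variables. Add $R=m/\varepsilon$ *reference* sources. Assign each variable $v$ two *private* references $r_v,r'_v$, all distinct. The readers are as follows.

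| Reader | Number | Positive kernel entries |
|---|---|---|
| Pool reader | $R-2m$ | $1$ on every reference |
| Supplier of $v$ | two per variable | $1$ on $v$; $P/R$ on every reference |
| Sensor of $v$, a variable of unit $w$ | one per variable | $p/2$ on each of $r_v,r'_v$; $\sigma$ on $v$; $\sigma/2$ on every variable of each unit in $I(w)$; $(1-p-\sigma c_w)/(R-2)$ on every other reference |

There are $n=R+m$ readers and as many sources. Matching each variable to one of its suppliers, and the remaining readers to references, gives a perfect matching. Say that a reader *lists* a source if its kernel entry is positive. Each variable is listed by at most 81 sensors.

Fix prices and an $\varepsilon$-allocation with column defect $\delta\le\varepsilon$. Since $n\le2R$, every set $B$ of sources satisfies
$$a(B)\le|B|+2\varepsilon R.\tag{4}$$
Call a source *balanced* if $|a_j-1|\le\varepsilon$. Put $x_j=1/y_j$, and scale the prices so that the $\lceil pR\rceil$-th largest reference value is $1$. Let $X$ be the sum of the reference values, so $X\ge pR\ge p/\varepsilon$. Statements about a reader's scores or nucleus refer to every outcome of its lottery.

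### D.3 The gate pins the reference prices

**Lemma D.1.** *We have $X=(1+O(\varepsilon))R$, and every reference has $x_r=O(\varepsilon R)$. If $r_v$ and $r'_v$ are both balanced, then both have value $1+O(\varepsilon)$.*

*Proof.* Write $\omega=1+\varepsilon$. Call a reference *low* if $x_r<1/\omega$, and *high* if $x_r>\omega^2$.

*Step 1 (pool readers skip low references).* At least $\lceil pR\rceil$ references strictly outrank a low one. By (G1) and (G3), no pool nucleus contains it. Pool readers distribute total load $(1-2\varepsilon)R$, so by (4) at least $(1-4\varepsilon)R$ references are not low. Hence $X\ge(1-O(\varepsilon))R$.

*Step 2 (pool readers read all high references).* Let $B=\{r:x_r>\omega\}$ and $B'=\{r:x_r>1\}$, so $B\subseteq B'$ and $|B'|<pR$. Suppose some pool nucleus lies inside $B$. Then $x(B)\ge pX/\omega$.

Any pool nucleus not inside $B'$ contains a score of at most $\omega$. By (G1) and (G2), it contains $B$ and has mass at most $\omega pX+\omega$. Every pool nucleus therefore gives $B'$ a share $1-O(\varepsilon)$. Thus $a(B')\ge(1-O(\varepsilon))R$, which contradicts (4).

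So every pool nucleus contains a score of at most $\omega^2$. It follows that it contains every high reference and has mass at most $\omega pX+\omega^2$. Each high reference therefore satisfies
$$a_r\ge(1-O(\varepsilon))\frac{Rx_r}{pX}.\tag{5}$$

*Step 3 (high references are negligible).* Let $H$ be the set of high references. They have the largest values, so $|H|\le Rx(H)/X$. Summing (5) and applying (4) gives
$$\Big(\frac{1-O(\varepsilon)}p-1\Big)\frac{x(H)}X\le2\varepsilon,$$
so $x(H)=O(\varepsilon X)$. Together with $X\le\omega^2R+x(H)$, Step 1 and $\varepsilon R\ge1$, this proves the first two claims. By (5), a high reference now has load at least $(1-O(\varepsilon))/p$, so it is not balanced.

*Step 4 (private references).* Let $r$ be low. In the row of a supplier, or of a sensor for which $r$ is not private, at least $pR-2$ references strictly outrank $r$. Its share there is at most $1/(pR-2)$. These readers give it total load at most $3m/(pR-2)=O(\varepsilon)$. A balanced low private reference must therefore receive $1-O(\varepsilon)$ from its own sensor.

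Suppose $r_v$ and $r'_v$ are balanced. By the preceding paragraph they cannot both be low. If $x_{r_v}<\omega^{-2}$, then $r'_v$ is not low and strictly outranks $r_v$ in the sensor's row. The share of $r_v$ there is then at most $1/2$, a contradiction. By symmetry and Step 3, both values lie in $[\omega^{-2},\omega^2]$. ∎

### D.4 Unread sources compute thresholds

For a variable $v$, define $z_v$ by $x_v=1-\Delta+\Delta z_v$. Let $\bar z_u$ be the average of $z_v$ over the variables of unit $u$. Call a sensor *sound* if its two private references and all the variables it lists are balanced.

**Lemma D.2.** *Every balanced variable has $z_v\le1.01$. If $v$ belongs to unit $w$ and every sensor listing $v$ is sound, then*
$$\sum_{u\in I(w)}\bar z_u\ge t_w+0.1\ \Rightarrow\ z_v\le0.01,\qquad \sum_{u\in I(w)}\bar z_u\le t_w-0.1\ \Rightarrow\ z_v\ge0.99.$$

*Proof.* *Step 1 (suppliers).* By Lemma D.1, a supplier's reference scores are each $O(\varepsilon)$ and total $(1+O(\varepsilon))P$. By (G2), the two suppliers of $v$ give it load at most $f(x_v)+O(\varepsilon)$.

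If $x_v\ge1/2$, then $v$ ranks first. The nucleus is then either $\{v\}$ or exceeds the required mass by only $O(\varepsilon)$. In this case the two suppliers give $v$ at least $\min\{2,f(x_v)\}-O(\varepsilon)$.

Let $v$ be any balanced variable. The lower bound gives $x_v\le1+O(\varepsilon)$, hence $z_v\le1.01$. By Lemma D.1, every sensor has total score at least $(1-p)/2$ on its non-private references, so it gives $v$ a share $O(\sigma)$. At most 81 sensors list $v$, so balance forces $f(x_v)\ge1-O(\Delta)$. Thus every balanced variable satisfies
$$x_v=1+O(\Delta),\qquad z_v=O(1),\qquad\text{supplier load}=f(x_v)+O(\varepsilon).\tag{6}$$

*Step 2 (sensors).* Consider any sound sensor, say that of a variable $v$ of unit $w$. Its scores rank in this order:

1. the two private references, each with score $p/2+O(\varepsilon)$;
2. the variable $v$, with score $\sigma(1+O(\Delta))$;
3. the input variables, each with score $\frac\sigma2(1+O(\Delta))$;
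4. the other references, each with score $O(\varepsilon)$.

By Lemma D.1 and the choice of $c_w$, the total score is
$$1+\sigma\Delta E_v+O(\varepsilon),\qquad\text{where } E_v=z_v+20\Big(\sum_{u\in I(w)}\bar z_u-t_w\Big)=O(1).$$
The required mass is therefore $p+p\sigma\Delta E_v+O(\varepsilon)$. One private reference falls short of it. Both together with $v$ exceed it, because $\Delta$ is small. So the nucleus is $\{r_v,r'_v\}$ or $\{r_v,r'_v,v\}$, and **a sound sensor gives no load to its input variables**.

The private pair has mass $p+O(\varepsilon)$, and $\varepsilon\ll\sigma\Delta$. Hence the sensor always reads $v$ if $E_v\ge1/2$, and never reads it if $E_v\le-1/2$. When $v$ is read, its share is $g(x_v)+O(\varepsilon)$.

*Step 3 (balance).* Now let every sensor listing $v$ be sound, and let $\theta$ be the probability that its own sensor reads it. By Step 2, no other sensor gives it load. Balance and (6) yield
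$$f(x_v)+\theta g(x_v)=1+O(\varepsilon).$$
Both $f$ and $f+g$ are increasing, with derivatives bounded below near $1$. By (3) and $\varepsilon\ll\Delta$, we always have $z_v\ge-0.01$. Moreover, $\theta=1$ gives $z_v\le0.01$, and $\theta=0$ gives $z_v\ge0.99$.

The first hypothesis of the lemma gives $E_v\ge1.99$, so $\theta=1$. The second gives $E_v\le-0.99$, so $\theta=0$. ∎

### D.5 Decoding

Assign node $u$ the value $0$ if $\bar z_u\le0.01$, the value $1$ if $\bar z_u\ge0.99$, and $\bot$ otherwise. This uses only the prices.

Call a circuit gate *intact* if every sensor listing a variable of its output or auxiliary units is sound. Its input variables are then balanced. Lemma D.2 shows that intact gates are satisfied:

- **NAND.** If both inputs are $1$, the input sum is at least $1.98$, so the output is $0$. If either is $0$, the sum is at most $1.02$, so the output is $1$.
- **PURIFY.** An input in $\{0,1\}$ is negated at $w''$ and negated again at both outputs. For an arbitrary input, $\bar z_{w''}\ge1/2$ makes $w$ equal to $0$, and $\bar z_{w''}\le1/2$ makes $w'$ equal to $1$.

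*Part 1.* If every source is balanced, then $\delta\le\varepsilon$ and every gate is intact. This proves hardness. Membership was proved in Appendix C.

*Part 2.* Let $n_0$ be the size of the market above. Take polynomially many disjoint copies, so that the total size $n$ satisfies $n^{-\gamma}\le\varepsilon/(2n_0)$. If the overall defect is at most $2n^{-\gamma}$, some copy has defect at most $\varepsilon/n_0$, and all its sources are balanced. Decode every copy and return an assignment that satisfies the circuit.

*Part 3.* At most $\delta n/\varepsilon$ sources are unbalanced. Each makes at most 81 sensors unsound, and each sensor lists variables of at most three units. So at most $243\,\delta n/\varepsilon$ gates fail. Since $n\le2m/\varepsilon$ and $m$ is at most 120 times the number of gates, the failing fraction is $O(\delta/\varepsilon^2)$. For a sufficiently small constant $\delta=2c$, this is below the fraction allowed by the conjecture. Finally, loads average to one, so a maximum load of at most $1+c$ implies defect at most $2c$.

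*Symmetric kernels.* Replace $K$ by
$$\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},$$
which also has a perfect matching. The first half of the readers and the second half of the sources form an isolated copy of the original market. Its defect is at most twice the overall defect. Part 2 already allows for this factor, and in part 3 we halve $c$. ∎

## E Proof of Theorem 4 (Auction)

We bound the gate by a demand under which sources are substitutes. This demand appears only in the analysis.

*Step 1 (a monotone envelope).* A reader's positive scores are almost surely distinct. Write $S=\|s\|_1$ and $H_j=\sum_{k:s_k>s_j}s_k$, and define
$$D_j(s)=\int_0^{s_j}\frac{dt}{\max\{H_j+t,\ pS\}}.$$
This function has four properties.

1. $D_j$ is at least the gated share of $j$, because a nucleus containing $j$ has mass at least $\max\{H_j+s_j,pS\}$.
2. Lowering another score cannot decrease $D_j$, because neither $H_j$ nor $S$ increases.
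3. The intervals $[H_j,H_j+s_j]$ tile $[0,S]$, so $\sum_jD_j=\int_0^Sdt/\max\{t,pS\}=\kappa$.
4. $D_j\le s_j/(pS)$.

Let $A_j(y)$ be the sum of $\mathbb ED_j$ over all readers. By property 1, $A_j\ge a_j$.

*Step 2 (invariant).* Assume for now that every estimate is accurate to within $\varepsilon/4$. We claim that, throughout the run,
$$y_j>1\ \Rightarrow\ A_j\ge\kappa+\varepsilon/4.\tag{7}$$
Just before $y_j$ is raised, $A_j\ge a_j>\kappa+\varepsilon/2$. The increase shifts one log-score of each reader by $h$. That log-score is uniform on an interval of length $\varepsilon/2$, so the law of the reader's score vector moves by at most $2h/\varepsilon$ in total variation. As $0\le D_j\le\kappa$, the value $A_j$ falls by at most $2n\kappa h/\varepsilon=\varepsilon/4$. By property 2, increases of other prices cannot lower $A_j$. This proves (7).

*Step 3 (prices stay bounded).* Let $\Lambda=9n^2\rho/(p\varepsilon)$, and suppose some price exceeds $\Lambda^n$. Then one of the $n$ intervals $(\Lambda^r,\Lambda^{r+1}]$, $0\le r<n$, contains no price. Let $V\neq\emptyset$ be the sources priced above it, and $U$ the rest.

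By Lemma A.2, at most $|V|$ readers have no positive entry in $U$. By property 3, each contributes at most $\kappa$ to $A(V)$. By Lemma A.2 and property 4, every other reader contributes at most $2n\rho/(p\Lambda)$. Hence
$$A(V)\le\kappa|V|+2\varepsilon/9,$$
which contradicts (7). All prices therefore stay at most $\Lambda^n$, and there are at most $J=n^2\ln\Lambda/h$ price increases.

*Step 4 (sampling).* A sampled load lies in $[0,n]$. By Hoeffding's inequality and a union bound, $O\big(n^2\varepsilon^{-2}\log(nJ/\eta)\big)$ fresh samples per iteration make every estimate in the first $J+1$ iterations accurate with probability at least $1-\eta$. On that event the algorithm stops within these iterations, and every load is then at most $\kappa+\varepsilon$. Lemma A.1 gives the bound on $N_{\rm eff}$. ∎
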